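# A LOWER BOUND FOR VERTEX-SCORING HEURISTICS FOR THE STEINER PROBLEM IN GRAPHS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study heuristics which work in rounds. In each round they rank the nonspecial vertices by an arbitrary score of each vertex's own distances, read a short summary of these distances, and inspect some candidates completely. Let there be $p$ special vertices, summaries of $(\log p)^{O(1)}$ bits and $p(\log p)^{O(1)}$ candidates per round. Then $\Omega(\log\log p)$ rounds are necessary for any constant performance ratio below 2, even with randomization and unlimited running time. This order is best possible: $O(\log\log p)$ rounds give expected ratio 1.99.

*Key words and phrases.* Steiner tree, worst-case analysis, lower bound, round elimination.

Let $G=(V,E)$ be a connected graph with positive edge costs and let $Z\subset V$ be a set of $p\ge3$ special vertices. The Steiner problem is to find a cheapest tree in $G$ containing $Z$. The spanning tree heuristic solves it within a factor of 2 [10]. Diané and Plesník [8] proposed three refinements: the multiple spanning tree heuristic (MSTH), the median heuristic (MH) and the antimedian heuristic (AMH). Each of them ranks the nonspecial vertices by a number computed from their distances to $Z$. Three separate examples in [8] show that the worst-case ratio is still 2, and further individual heuristics are compared in [13]. Other methods achieve $11/6$ [14], $\ln4+\varepsilon$ [6] and, according to a recent preprint, less than $\ln 4$ [16].

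We ask whether a better score, more candidates or repeated ranking would help. In Section 1 we define a class of *scoring heuristics* allowing all three. In each round such a heuristic ranks the nonspecial vertices by any real function of their own distances, reads a short summary from each of them, and inspects a limited number completely. In Section 2 we give one construction which is bad for the whole class when the rounds are few. Section 3 presents a heuristic showing that the bound on the rounds has the right order.

The known bounds on distance queries [7, 12] do not answer our question, because the scores already depend on all distances. The closest earlier results concern matchings when every bidder sends a short message in each round [9, 2, 5]; see also [3] for data streams. Our recursion and the elimination of rounds follow Alon, Nisan, Raz and Weinstein [2]. However, those lower bounds allow neither inspections nor rankings of unlimited precision, and $p$ inspections would disclose the whole instance of [2].

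Put $n:=|V|$, let $d$ be the distance in $G$, and let $c^*$ be the optimal cost. For $B\subseteq V$, $K(B)$ is the complete graph on $B$ with costs $d$, and $T(B)$ is its minimum spanning tree. A heuristic $H$ outputs a tree $T_H$. We write $\log$ for the binary logarithm and $\|P-Q\|$ for the total variation distance of two distributions.

Our main result is the following.

**Theorem A.** *Fix $\delta,\varepsilon\in(0,1)$ and $C\geq1$, and let $p$ be sufficiently large. Let $H$ be a scoring heuristic, possibly randomized, with at most $(\frac12-\varepsilon)\log\log p$ rounds, summaries of at most $(\log p)^C$ bits and at most $p(\log p)^C$ inspections per round. Then there is an instance with $p$ special vertices and $n\le p^2+p$ such that*
$$\mathbb E\,c(T_H)>(2-\delta)c^*.$$
*On the other hand, there is a randomized polynomial time scoring heuristic $H$ with $9\lceil\log\log p\rceil+1$ rounds, summaries of $O(\log p)$ bits and $p$ inspections per round such that, on every instance,*
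$$\mathbb E\,c(T_H)\le1.99\,c^*.$$

## 1. Scoring heuristics.

We work in $K(V)$. The *profile* of a nonspecial vertex is the vector of its distances to all vertices. An *$(r,b,q)$-heuristic* initially knows only $V$, $Z$ and $K(Z)$. It performs $r$ rounds, each consisting of Steps 1 to 3, and then Step 4.

- **Step 1:** Using everything learnt so far, choose for each nonspecial vertex two functions of its profile: a real *score* and a *summary* of $b$ bits.
- **Step 2:** Read all summaries. The scores are not disclosed, but they rank the nonspecial vertices (ties are broken by index).
- **Step 3:** *Inspect* at most $q$ nonspecial vertices, one at a time. Each time either name a vertex or ask for the best ranked vertex not yet inspected. Learn its name and profile.
- **Step 4:** Output a tree spanning $Z$ all of whose nonspecial vertices have been inspected. STOP.

Random choices are allowed and the running time is unrestricted. In particular, Step 4 may solve the Steiner problem exactly on the special and inspected vertices.

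**Example 1.** Let $G$ be complete and satisfy the strict triangle inequality, as all our bad instances do. Then MSTH is a $(1,0,p-2)$-heuristic with score $c(T(Z\cup\{v\}))$, and MH is a $(1,0,1)$-heuristic with score $\sum_{z\in Z}d(v,z)$. AMH deletes every nonspecial vertex of such a graph and needs no inspection. We may also run MSTH $r$ times, taking $p-2$ new candidates each time according to $c(T(Z\cup S\cup\{v\}))$, where $S$ consists of the candidates retained so far. This is an $(r,0,p-2)$-heuristic.

The essential restriction is that a score or summary sees only one uninspected profile. For instance, evaluating $c(T(Z\cup S))$ for an arbitrary uninspected set $S$ is not an operation of the model.

## 2. A bad example for scoring heuristics.

Fix integers $r,b,\Gamma\ge1$ and $D\ge22$, and put $\kappa:=rD$. We construct random 0–1 matrices $A_0,\dots,A_r$. Rows will be nonspecial vertices and columns will be special vertices. The matrix $A_j$ has $n_j$ rows and $p_j$ columns, and $m_j$ of its rows are called *centres*. All its rows have the same distribution, denoted by $\nu_j$.

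The matrix $A_0$ is a single row of $D$ ones, and this row is a centre. To obtain $A_j$, put $L:=22\kappa n_{j-1}$, choose an integer $F\ge bL^2$, and put
$$m_j:=F(\kappa-1)m_{j-1},\qquad \ell:=4\Gamma m_j+L^3,\qquad N:=L\ell-1,\tag{1}$$
$$p_j:=F\kappa p_{j-1},\qquad n_j:=F(\kappa-1)n_{j-1}+N.\tag{2}$$

Divide the columns into $F$ *groups*. Divide each group into $\kappa$ *cells* of $p_{j-1}$ columns, numbered modulo $\kappa$. In every group $g$ choose a cell $a_g$ uniformly and independently, and put $a:=(a_1,\dots,a_F)$.

Given $a$, a *noise row* is generated as follows. For each group $g$ draw independently a fair bit $\xi_g$ and a vector $y_g$ with distribution $\nu_{j-1}$. If $\xi_g=1$, write $y_g$ into cell $a_g$ of group $g$. All other entries are zero.

There are two kinds of rows in $A_j$.

a) For each pair $(g,e)$ with $1\le g\le F$ and $1\le e<\kappa$, called a *block*, take an independent copy of $A_{j-1}$. For each row $y$ of this copy take a fresh noise row, erase its group $g$, and write $y$ into cell $a_g+e$ of that group. The resulting row is a centre if $y$ is a centre.

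b) Add $N$ further fresh noise rows.

Finally, permute all rows uniformly at random.

Only the rows of block $(g,e)$ can be nonzero in cell $a_g+e$ of group $g$. By induction, every centre therefore has $D$ *private* columns, in which it alone has a one. By (1) and (2),
$$Dm_r=(1-1/\kappa)^rp_r\ge(1-1/D)p_r.\tag{3}$$

In the next three lemmas we consider $A_j$ together with a uniformly chosen block $(g,e)$. Let $Y$ be its copy of $A_{j-1}$, with rows $Y_i$. Let $X_i$ be the row of $A_j$ made from $Y_i$, let $u_i$ be its index, and let $U$ be the list of these indices. Note that $U$ is independent of $(a,g,e,Y)$.

First we show that a summary hardly distinguishes $X_i$ from noise. The comparison with an erased coordinate is borrowed from the analysis of set disjointness in [4].

**Lemma 1.** *Let $\sigma$ map rows to $\{0,1\}^b$. Let $P$ be the distribution of $\sigma(X_i)$ given $(a,g,e,Y_i)$, and let $Q$ be the distribution of $\sigma$ on a noise row given $a$. Then $\mathbb E\|P-Q\|\le3/L$.*

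*Proof.* Given $a$ and $g$, let $R_0$ be the distribution of $\sigma$ on a noise row with group $g$ erased. Let $R(x,y)$ be its distribution when $y$ is then written into cell $x$ of that group. Neither $R_0$ nor the function $R$ depends on $a_g$.

Let $M$ be the value of $\sigma$ on a noise row. The pairs $(\xi_f,y_f)$ are independent given $a$. Hence mutual information, measured in nats, satisfies
$$\sum_{f=1}^F I(M;\xi_f\mid a,y_f)\le\sum_{f=1}^F I(M;\xi_f,y_f\mid a)\le H(M\mid a)\le b.$$
Given $a$ and $y_g$, the distributions of $M$ under $\xi_g=0$ and $\xi_g=1$ are $R_0$ and $R(a_g,y_g)$. Each is at half their distance from their average. By Pinsker's inequality, the term of group $g$ on the left is at least $\frac12\mathbb E\|R(a_g,y_g)-R_0\|^2$. Averaging over $g$ and using the Cauchy–Schwarz inequality, we get
$$\theta:=\mathbb E\|R(a_g,y_g)-R_0\|\le\sqrt{2b/F}\le\sqrt2/L.$$

Now $P=R(a_g+e,Y_i)$. Like $a_g$, the cell $a_g+e$ is uniform and independent of the other coordinates of $a$. Thus $\mathbb E\|P-R_0\|=\theta$. Also $Q=\frac12R_0+\frac12\mathbb E_{y_g}R(a_g,y_g)$, so $\mathbb E\|Q-R_0\|\le\theta/2$. The triangle inequality completes the proof. □

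A score has no bounded length, so it requires a different argument.

**Lemma 2.** *Fix any linear order on the pairs (index, row). The probability that $X_i$ is among the first $\Gamma m_j$ rows of $A_j$ in this order is at most $18/L$.*

*Proof.* If $X_i$ is among them, then fewer than $\ell/4$ of the rows of kind b) with $\xi_g=0$ precede it. Such rows vanish in group $g$. So this last event involves $a_g$ only through the uniform cell $a_g+e$ which holds $Y_i$, and its probability is unchanged if we write $Y_i$ into cell $a_g$ instead. Then $X_i$ is a noise row conditioned on $\xi_g=1$. We drop this condition at the price of a factor 2.

We now have $N+1=L\ell$ exchangeable noise rows with random distinct indices, one of them being $X_i$, and an independent uniform group $g$. Let $J$ consist of the first $\ell$ of these rows in the order. Call a group $f$ *biased* if fewer than $\ell/4$ rows of $J$ have $\xi_f=0$. Our event implies that $X_i\in J$ or that $g$ is biased. The former has probability $1/L$.

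Let $\chi$ be the $L\ell\times F$ matrix of the independent signs $2\xi_f-1$ of these rows, and let $\lambda$ be the largest eigenvalue of $\chi^{\mathsf T}\chi$. The column of a biased group has sum greater than $\ell/2$ over $J$. For any set of $\ell$ rows, the squares of the column sums add up to at most $\lambda\ell$. Hence at most $4\lambda/\ell$ groups are biased.

The diagonal entries of $\chi^{\mathsf T}\chi$ equal $L\ell$, and the other entries have mean 0 and variance $L\ell$. Bounding the off-diagonal part by its Frobenius norm gives $\mathbb E\lambda\le L\ell+F\sqrt{L\ell}$. Since $F\ge L^2$ and $\ell\ge L^3$,
$$\Pr(g\text{ is biased})\le\frac{4L}{F}+4\sqrt{L/\ell}\le\frac8L.$$
The required probability is at most $2(1/L+8/L)$. □

A *search* of $A_j$ consists of $j$ rounds of Steps 1 to 3, with rows in place of profiles. It uses $b$-bit summaries, arbitrary orders on the pairs (index, row) as rankings, and any number of inspections. If it inspects $t$ rows, of which $h$ are centres, its *profit* is
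$$\frac{\max\{0,\,h-t/\Gamma\}}{m_j}\in[0,1].$$
Let $\pi_j$ be the largest expected profit. By averaging, randomization does not increase it.

**Lemma 3.** *For $0\le j\le r$ we have $\pi_j\le2j/\kappa$.*

*Proof.* A search with no rounds inspects nothing, so $\pi_0=0$. Let $j\ge1$ and let $S$ be an optimal deterministic search of $A_j$. We may assume that it never inspects more than $\Gamma m_j$ rows, since its profit would then be zero.

Let $t_U$ and $h_U$ count the inspected rows and inspected centres in $U$, and put
$$\varphi:=\frac{\max\{0,\,h_U-t_U/\Gamma\}}{m_{j-1}}\in[0,1].$$
Every centre belongs to a block and $\max\{0,\cdot\}$ is subadditive. Hence $\pi_j\le\mathbb E\varphi$. We make three changes, after which the first round does not depend on $Y$.

*First change.* Omit the rows of $U$ from the ranking of the first round. This has no effect unless one of them is among the first $\Gamma m_j$ rows. By Lemma 2, $\mathbb E\varphi$ decreases by at most $18n_{j-1}/L$.

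*Second change.* Let $W$ consist of $a,g,e,U$ and all rows outside $U$. It is independent of $Y$. Given $W$ and $Y$, the rows $X_i$ are independent, and the distribution of $X_i$ depends only on $(a,g,e,Y_i)$. Let $P_i,Q_i$ be the distributions of Lemma 1 for the first summary function of index $u_i$. We can generate $X_i$ by drawing its summary $M_i$ from $P_i$ and then drawing $X_i$ conditionally on this summary.

Now draw $M_i$ from $Q_i$ instead, and give it to $S$ as the first summary of $u_i$. Generate $X_i$ from $M_i$ as before, omitting the conditioning if $P_i(M_i)=0$. By Lemma 1 the two experiments differ in total variation by at most $3n_{j-1}/L$. After this change, $(W,(M_i))$ is independent of $Y$.

*Third change.* If $S$ names a row of $U$ in the first round, stop and put $\varphi:=0$. This event is determined by $(W,(M_i))$. These variables have the same distribution as in the experiment in which the rows of $U$ are fresh noise rows and the $M_i$ are their summaries.

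In that experiment the event implies that the original search $S$, with its full ranking, inspects a row of $U$ in the first round, because the two runs agree until it does. The run of the original search depends only on the matrix. Given the matrix and the set of indices of its $N+n_{j-1}$ noise rows, $U$ is a uniformly chosen list of distinct indices from this set. Thus the event has probability at most
$$\frac{\Gamma m_j\,n_{j-1}}{N+n_{j-1}}\le\frac{n_{j-1}}{4L}.$$

Together the three changes decrease $\mathbb E\varphi$ by at most $22n_{j-1}/L=1/\kappa$.

We turn the changed experiment into a search $S'$ of the input $Y$. It draws $W$ and the $M_i$ itself. For every $i$ and every possible row $y$, it also draws in advance the row $X_i$ to be used if $Y_i=y$. Thus $X_i$ is a known function of $Y_i$. The search $S'$ simulates the first round without access to $Y$. In the remaining $j-1$ rounds a summary of $X_i$ is a summary of $Y_i$, the ranking induces a ranking of the rows of $Y$, and $X_i$ is inspected by inspecting $Y_i$.

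When $S$ asks for its best uninspected row, $S'$ looks one row ahead. It inspects its own best uninspected row, if any, unless it still holds a row obtained in this way in the current round which $S$ has not inspected. All rows unknown to $S'$ come after the held row, so $S'$ can answer the request. This causes at most one extra inspection per round.

The extra inspections cost at most $(j-1)/m_{j-1}\le1/\kappa$ in profit, because $m_{j-1}\ge\kappa^2$ when $j\ge2$. Therefore $\pi_{j-1}\ge\pi_j-2/\kappa$. □

Let $p\ge p_r$, and append $p-p_r$ zero columns to $A_r$. Let $G$ be the complete graph on the rows and columns, with the columns forming $Z$. An edge between a row and a column has cost 1 if their entry is 1. Every other edge has cost $2-1/D$. (Stars with such costs are a standard source of the gap 2; cf. [8, 7].) The triangle inequality is strict, so distances equal costs. Thus $K(Z)$ is fixed, and a profile carries the same information as the indexed row.

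**Lemma 4.** *Let $(1-1/D)p\le p_r\le p$ and $\Gamma\ge rqD^2/p$. For every $(r,b,q)$-heuristic $H$, some realization of $G$ satisfies $\mathbb E\,c(T_H)\ge(2-21/D)c^*$.*

*Proof.* Put $m:=m_r$. By (3), $p\ge Dm\ge(1-2/D)p\ge p/2$. Join each centre to its private columns, and connect these stars and the remaining columns arbitrarily. This gives
$$c^*\le Dm+2m+2(p-Dm)\le(1+4/D)p.\tag{4}$$

Let $H$ inspect $h$ centres. It inspects at most $rq$ rows, so by Lemma 3
$$\mathbb Eh\le m\pi_r+rq/\Gamma\le2m/D+p/D^2\le4m/D.$$
Root $T_H$ at a column other than the $Dm$ private ones. Each private column of an uninspected centre is joined to its parent by an edge of cost $2-1/D$. Averaging over $G$ and the choices of $H$, we obtain
$$\mathbb E\,c(T_H)\ge(2-1/D)(1-4/D)(1-2/D)p\ge(2-13/D)p.$$
Some realization attains this bound. The assertion follows from (4), since $(2-13/D)/(1+4/D)\ge2-21/D$. □

Choosing the parameters, we arrive at

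**Theorem 1.** *Let $0<\delta<1$, $D:=\lceil22/\delta\rceil$, and let $r,b,p$ be positive integers with*
$$p\ge(500\,b\,r^2D^2)^{4^r}.$$
*For every $(r,b,bp)$-heuristic $H$ there is an instance with $p$ special and at most $p^2$ nonspecial vertices such that $\mathbb E\,c(T_H)>(2-\delta)c^*$.*

*Proof.* Put $\Gamma:=b\kappa^2\ge rbD^2$ and $B:=500b\kappa^2$. First take $F=bL^2\le Bn_{j-1}^2$ at every level. As $m_{j-1}\le n_{j-1}$, (1) and (2) give
$$n_j\le F\kappa n_{j-1}+4\Gamma LF\kappa n_{j-1}+L^4\le(B\kappa+88b\kappa^4B+B^2)\,n_{j-1}^4\le B^3n_{j-1}^4.$$
Thus $Bn_j\le(Bn_{j-1})^4$, and by (3) we have $p_r\le2Dm_r\le Bn_r\le B^{4^r}\le p$.

We may therefore increase $F$ at the last level to $\lfloor p/(\kappa p_{r-1})\rfloor$. Then $0\le p-p_r<p_r/F\le p/D$, and Lemma 4 applies.

At this level $bL^2\kappa D\le p$, so each of $n_{r-1}$, $4\Gamma L$ and $L^2$ is at most $p/3$. Since $m_r\le p$, we get $n_r\le m_rn_{r-1}+4\Gamma Lm_r+L^4\le p^2$. □

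If $r\le(\frac12-\varepsilon)\log\log p$ and $b=\lceil(\log p)^C\rceil$, then
$$4^r\log(500br^2D^2)=O\big((\log p)^{1-2\varepsilon}\log\log p\big)=o(\log p).$$
This proves the first part of Theorem A.

For a single round, which is the case of [8], the summaries may have linear length and the candidates may form a constant fraction of all vertices.

**Theorem 2.** *Let $\delta$ and $D$ be as above, let $b,q\ge1$ be integers, and let $p\ge500bD^4$. For every $(1,b,q)$-heuristic $H$ there is an instance with $p$ special vertices and $n\le88D^2q+600p$ such that $\mathbb E\,c(T_H)>(2-\delta)c^*$.*

*Proof.* Here $\kappa=D$ and $L=22D$. Take $F:=\lfloor p/D^2\rfloor\ge bL^2$ and $\Gamma:=\lceil qD^2/p\rceil$. Then $0\le p-p_1<D^2\le p/D$, and Lemma 4 applies. Moreover, $N\le88\Gamma p+L^4\le88D^2q+557p$, and $n=p+m_1+N$. □

## 3. The sampled star heuristic (SSH).

The following heuristic contracts a star whenever the saving exceeds the cost by a fixed factor, in the manner of Zelikovsky [14, 15]. To find such stars in few rounds we use filtering by random samples [11] and a doubly exponential schedule of degrees, as in [1].

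Put
$$\alpha:=\tfrac{11}{10},\qquad M_0:=c(T(Z)),\qquad \Delta:=\frac{M_0}{300p},\qquad w(v,z):=\alpha\Delta\lceil d(v,z)/\Delta\rceil$$
for $v\notin Z$ and $z\in Z$. For nonempty $Y\subseteq Z$ put $w(v,Y):=\sum_{z\in Y}w(v,z)$.

We maintain a partition $\mathcal P$ of $Z$. Let $K_{\mathcal P}$ be $K(Z)$ with the edges inside each class given cost zero, and let $M(\mathcal P)$ be the cost of its minimum spanning tree. Merging the classes which meet $Y$ gives a partition $\mathcal P/Y$. Let $\gamma_x(Y)$ be the number of components meeting $Y$ in the spanning subgraph of $K_{\mathcal P}$ formed by the edges of cost at most $x$. By Kruskal's algorithm, the saving is
$$\rho(Y):=M(\mathcal P)-M(\mathcal P/Y)=\int_0^\infty(\gamma_x(Y)-1)\,dx.\tag{5}$$
Thus $\rho(Y)$ cannot increase when classes are merged.

A star $(v,Y)$ is *good* if $w(v,Y)<\rho(Y)$. To *buy* it means to inspect $v$ (unless this has been done), record the edges from $v$ to $Y$, and replace $\mathcal P$ by $\mathcal P/Y$. Every purchase reduces the number of classes, so there are fewer than $p$ purchases.

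A vertex $v$ is *active* if it has a good triple, that is, a good star $(v,Y)$ with $|Y|=3$. Add $v$ to $K_{\mathcal P}$ with edge costs $w(v,\cdot)$, and let $T_v$ be the minimum spanning tree of this graph, with ties broken by a fixed order of edges. Let $\Lambda(v)$ be the set of neighbours of $v$ in $T_v$. All these notions refer to the current partition.

Choose an integer $k$ with $0\le k\le\lceil\log\log p\rceil$. Put $s_0:=\lceil p^{1/2^k}\rceil\ge2$ and $s_{i+1}:=s_i^2$, so that $s_k\ge p$.

- **Step 1:** Let $\mathcal P$ consist of singletons. For $s=s_{k-1},\dots,s_0$ in turn, perform Steps 2 and 3.
- **Step 2** (one round): Every active $v$ independently chooses a uniformly random triple $Y_v\subseteq\Lambda(v)$. If $(v,Y_v)$ is good, it reports $Y_v$ and $w(v,Y_v)$. Go through the vertices in a fixed order and buy each reported star which is still good.
- **Step 3** (eight rounds): Call $v$ *large* if it is active and $|\Lambda(v)|>s$. In each round every vertex reports whether it is large. Put those which are into uniformly random order and inspect the first $p$ (all, if there are fewer). Buy $(v,\Lambda(v))$ whenever the inspected vertex $v$ is still large.
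- **Step 4** (one round): Every active $v$ with $|\Lambda(v)|\le s_0$ reports $\Lambda(v)$ and the values $w(v,z)$ for $z\in\Lambda(v)$. As long as some report contains a good triple, buy it.
- **Step 5:** Add to the recorded edges the edges of positive cost in a minimum spanning tree of $K_{\mathcal P}$. A spanning tree of the resulting connected graph is $T_{\rm SSH}$. STOP.

The reports serve as summaries, and no ranking is needed. The next lemma shows that the steps are well defined and buy only good stars.

**Lemma 5.** *(a) When classes are merged, $\Lambda(v)$ can only shrink, and an inactive vertex stays inactive.*

*(b) The members of $\Lambda(v)$ lie in distinct classes.*

*(c) If $v$ is active, then $(v,\Lambda(v))$ is good and $\Lambda(v)$ contains a good triple of $v$.*

*Proof.* An edge at $v$ is missing from $T_v$ exactly when its ends are joined by a path of edges which precede it in Kruskal's order. Lowering costs inside $Z$ preserves such a path. Together with (5), this gives (a). Two edges from $v$ to one class form a triangle with an edge of cost zero, which gives (b).

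The cheapest spanning tree in which $v$ has neighbourhood $Y$ costs $M(\mathcal P)-\rho(Y)+w(v,Y)$. Hence, for active $v$, the tree $T_v$ is cheaper than $M(\mathcal P)$ and $(v,\Lambda(v))$ is good.

Among the spanning trees cheaper than $M(\mathcal P)$ in which $v$ has degree at most 3, choose one sharing the most edges with $T_v$. If it had an edge at $v$ outside $T_v$, we could exchange that edge for an edge of $T_v$ without increasing the cost or the degree of $v$. So the neighbourhood $Y$ of $v$ lies in $\Lambda(v)$, and $(v,Y)$ is good. Finally $|Y|=3$, because (5) gives $\rho(\{y\})=0$ and $\rho(\{y,z\})\le d(y,z)\le w(v,\{y,z\})$. □

We now estimate the resources of SSH. It has $9k+1$ rounds with at most $p$ inspections each, and it runs in polynomial time. Every reported weight comes from a good star, so it is less than $M_0$ and equals $\alpha\Delta$ times an integer below $300p$. Thus summaries of $O(s_0\log p)$ bits suffice.

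**Lemma 6.** *Suppose that before Step 2 every active vertex has $|\Lambda(v)|\le s^2$. Then, with probability at least $1-1/(6s)$, no vertex is large after Step 3.*

*Proof.* In Step 2 the partition at the turn of $v$ is independent of $Y_v$. If $v$ is then active, Lemma 5 provides a good triple which lies in its initial set $\Lambda(v)$ and was also good initially. So $v$ makes a purchase with conditional probability at least $\binom{s^2}{3}^{-1}\ge6/s^6$. There are fewer than $p$ purchases. Hence the expected number of vertices active at their turn, and thus of those active after Step 2, is at most $ps^6/6$.

Consider a round of Step 3. Condition on its beginning, and let $X$ and $X'\subseteq X$ be the sets of large vertices before and after it. An inspected vertex is no longer large: if its star is bought, then $|\Lambda(v)|\le1$ afterwards by Lemma 5. Thus $X'=\emptyset$ if $|X|\le p$.

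Otherwise let $X_i\supseteq X'$ be the set of large vertices before the $i$-th inspection. That inspection leads to a purchase with conditional probability at least $|X_i|/|X|$. So the expected number of purchases is at least $p\,\mathbb E|X'|/|X|$. Each of them reduces the number of classes by at least $s$, so there are at most $p/s$. In both cases
$$\mathbb E|X'|\le|X|/s.$$

After seven rounds the expected number of large vertices is at most $p/(6s)$. By Markov's inequality, the number exceeds $p$ with probability at most $1/(6s)$. If it does not, the eighth round removes them all. □

**Lemma 7.** *Always $c(T_{\rm SSH})\le2c^*$. If no vertex is active after Step 4, then $c(T_{\rm SSH})\le1.987c^*$.*

*Proof.* Let $M$ be the final value of $M(\mathcal P)$. Each bought star costs at most $1/\alpha$ times its saving, so
$$c(T_{\rm SSH})\le(M_0-M)/\alpha+M\le M_0\le2c^*.\tag{6}$$

We use the following theorem of Zelikovsky [14]. There are pairs and triples $Y_1,\dots,Y_l\subseteq Z$ forming a connected hypergraph on $Z$ such that the costs $c_i$ of minimum Steiner trees for the sets $Y_i$ satisfy $\sum c_i\le\frac53c^*$. Omitting redundant sets, we may assume $l<p$.

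In $K(V)$, a minimum Steiner tree for $Y_i$ can be taken either inside $K(Z)$ or as a star with three ends and a nonspecial centre $v$. In the first case $\rho(Y_i)\le c_i$, since this tree can replace the merging of $Y_i$. In the second case $v$ is inactive, so $\rho(Y_i)\le w(v,Y_i)\le\alpha(c_i+3\Delta)$.

Merging $Y_1,\dots,Y_l$ in turn reduces $M$ to zero, and savings do not increase on the way. Therefore
$$M\le\sum_i\rho(Y_i)\le\alpha\left(\tfrac53c^*+3p\Delta\right)\le\alpha\left(\tfrac53+\tfrac1{50}\right)c^*.$$
Substituting into (6), we obtain
$$c(T_{\rm SSH})\le\left[\tfrac{20}{11}+\tfrac1{10}\left(\tfrac53+\tfrac1{50}\right)\right]c^*<1.987c^*.\qquad\square$$

Initially $|\Lambda(v)|\le p\le s_k$, and $\sum_i1/(6s_i)<1/6$. By Lemma 6, with probability at least $5/6$ every active vertex reports in Step 4. In that case no vertex is active afterwards, by Lemma 5. Since $\frac56\cdot1.987+\frac16\cdot2<1.99$, Lemma 7 yields

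**Theorem 3.** *For every integer $k$ with $0\le k\le\lceil\log\log p\rceil$, SSH is a randomized polynomial time $\big(9k+1,\ O(p^{1/2^k}\log p),\ p\big)$-heuristic, and on every instance*
$$\mathbb E\,c(T_{\rm SSH})\le1.99\,c^*.$$

Taking $k=\lceil\log\log p\rceil$, we have $s_0=2$, which proves the second part of Theorem A.

The case $k=0$ shows that the bound on $b$ in Theorem 2 cannot be dropped. With one round and $p$ inspections, ratio 1.99 requires summaries of $\Omega(p)$ bits, and $O(p\log p)$ bits suffice. We have not closed this logarithmic gap, nor the gap between the constants $1/2$ and $9$ in Theorem A.
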